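\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1 (restated)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The optimal sample complexity of PAC learning with private predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the worst-case number of examples needed to learn a class of VC dimension $d$ with $\eps$-differentially private prediction. For excess error $\alpha$ and failure probability $\beta$ it is
\[
\Theta\left(\frac{d\log(1/\alpha)}{\eps\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
The upper bound improves on the $\tilde O(d^2/(\eps\alpha)+d/\alpha^2)$ bound of Dagan and Feldman (2020) and on the bound of Li, Wang and Ye (2025), whose first term is larger by a factor of at least $\log(1/\alpha)$. The lower bound is also new. It holds already for halfspaces and shows that the known $\Omega(d/(\eps\alpha))$ bound is not tight. We then determine the rate of every individual class, up to constants depending on the class. The privacy term has order $1/(\eps\alpha)$ if the star number of the class is finite, and order $\log(1/\alpha)/(\eps\alpha)$ if it is infinite.
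\end{abstract}

\section{Introduction}

Let $X$ be a domain and let $Y=\{0,1\}$. A prediction algorithm $\A$ maps a dataset $S\in(X\times Y)^n$ and a query $x\in X$ to a random label $\A^S(x)$. Following Dwork and Feldman \cite{DF18}, it gives \emph{$(\eps,\delta)$-private prediction} if
\[
\Pr[\A^S(x)=y]\le e^\eps\Pr[\A^{S'}(x)=y]+\delta
\]
for all $x,y$ and all $S,S'$ that differ in one example. We omit $\delta$ when it is zero. The case $\eps=0$ is uniform stability \cite{BE02}. The definition protects an answer to a query and does not require the model to be releasable. This relaxation matters: every class of finite VC dimension can be learned with private prediction, while even thresholds on the real line cannot be learned with a private model (see \cite{DF18,DF20} for background).

The algorithm is an \emph{$(\alpha,\beta)$-agnostic PAC learner} for $H\subseteq Y^X$ if, for every distribution $D$ on $X\times Y$, with probability at least $1-\beta$ over $S\sim D^n$,
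\[
\Pr_{(x,y)\sim D,\,\A}[\A^S(x)\ne y]\le\inf_{h\in H}\Pr_{(x,y)\sim D}[h(x)\ne y]+\alpha .
\]
In the \emph{realizable} setting this is required only when $D$ is labeled by a member of $H$. Let $n_H(\alpha,\beta,\eps)$ be the least $n$ for which there is an agnostic learner with $\eps$-private prediction. Throughout, $H$ has VC dimension $d$ with $1\le d<\infty$.

Dwork and Feldman \cite{DF18} aggregated models trained on disjoint parts of the data and obtained $n_H=\tilde O(d/(\eps\alpha^3))$. They also proved a lower bound of $\Omega(d/(\eps\alpha))$. The main theorem of Dagan and Feldman \cite{DF20} gives $\tilde O(d^2/(\eps\alpha)+d/\alpha^2)$, and a second algorithm of theirs gives $\tilde O(d/(\eps\alpha^2))$. They asked for the gap to the lower bound to be closed. Li, Wang and Ye \cite{LWY25} closed it up to logarithmic factors, by proving
\begin{equation}\label{eq:lwy}
n_H=O\left(\frac{d\log^2(1/\alpha)+\log(1/\alpha)\log(\log(1/\alpha)/\beta)}{\eps\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
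\end{equation}
To our knowledge, \eqref{eq:lwy} and $\Omega(d/(\eps\alpha)+(d+\log(1/\beta))/\alpha^2)$ are the best previous bounds.

\subsection{Our contribution}

We show that neither of these bounds is tight, and we find the correct one.

\begin{theorem}\label{thm:upper}
For every class $H$ of VC dimension $d$, all $\alpha,\beta\in(0,1/2]$ and all $\eps\in(0,1]$,
\[
n_H(\alpha,\beta,\eps)=O\left(\frac{d\log(1/\alpha)}{\eps\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
In the realizable setting the second term can be replaced by $\log(1/\beta)/\alpha$.
\end{theorem}

Compared with \eqref{eq:lwy}, the privacy term is smaller by a factor of $\log(1/\alpha)$ and no longer depends on $\beta$. No further improvement in terms of these parameters is possible.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for $\alpha,\beta\in(0,c]$ and $\eps\in(0,1]$, both bounds of Theorem~\ref{thm:upper} are tight up to a universal constant for each of the following classes: subsets of $\mathbb N$ of size at most $d$; unions of at most $k$ intervals in $\R$; and halfspaces in $\R^p$ with $p\ge2$.
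\end{theorem}

For these classes and constant $\beta$, privacy therefore costs only a constant factor precisely when $\eps=\Omega(\alpha\log(1/\alpha))$. The lower bound extends to $(\eps,\delta)$-private prediction with $\delta\le\eps\alpha^{\Omega(1)}$ (Lemma~\ref{lem:star-lb}). It also separates privacy from uniform stability, since $O(d/(\gamma\alpha))$ examples suffice for $\gamma$-stable realizable learning with constant $\beta$ \cite{DF20}.

Some classes avoid the logarithm, and we characterize them. The \emph{star number} of $H$ \cite{HY15} is the supremum of the integers $s$ for which there are $x_1,\dots,x_s\in X$ and $h_0,\dots,h_s\in H$ such that, for $i,j\in\{1,\dots,s\}$, $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$.

\begin{theorem}\label{thm:dich}
For every class $H$, all $\alpha,\beta\in(0,c]$ and all $\eps\in(0,1]$,
\[
n_H(\alpha,\beta,\eps)=
\begin{cases}
\Theta_s\left(\dfrac{1}{\eps\alpha}+\dfrac{\log(1/\beta)}{\alpha^2}\right)&\text{if $H$ has star number $s<\infty$,}\\[3ex]
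\Theta_d\left(\dfrac{\log(1/\alpha)}{\eps\alpha}+\dfrac{\log(1/\beta)}{\alpha^2}\right)&\text{if $H$ has infinite star number.}
\end{cases}
\]
The implied constants depend only on the subscript.
\end{theorem}

Thresholds belong to the first case and intervals to the second. For thresholds, the specialized algorithm of \cite{DF18} has a factor of $\log(1/\alpha)$ in both terms, which Theorem~\ref{thm:dich} removes. The star number is known to govern a logarithmic factor in the error of the worst empirical risk minimizer (ERM) \cite{Han16b}. Without privacy, better learners avoid that factor \cite{Han16a}. Here the factor applies to every learner.

\paragraph{Overview of the techniques:}
For Theorem~\ref{thm:upper} we relabel a subsample of size about $\eps n$ and run a constant-privacy realizable predictor on it. Relabeling and its privacy analysis are due to Beimel, Nissim and Stemmer \cite{BNS15}. They were combined with subsampling in \cite{DF20}, and the score we use to choose the labels is that of \cite{LWY25}. The realizable predictor is the soft majority of $O(\log(1/\alpha))$ ERMs from \cite{DF18}.

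The second logarithm in \eqref{eq:lwy} arises from making each ERM $\alpha$-accurate. We train each of them on a bootstrap sample of size only $d/\alpha$, which is in general too small for this. The vote is accurate nonetheless, because two independent ERMs rarely err at the same point, as shown by Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ24} (see also \cite{Lar23} on bagging). We apply their lemma to the empirical distribution of the subsample, after the new labels are fixed. The sets on which two ERMs both err form a family of VC dimension $O(d)$, so the conclusion transfers to $D$ at no further cost.

The lower bound uses the label-flipping argument of \cite{DF18,DF20} on a different instance. Those works flip the label of a point of a shattered set, which forces a constant-factor change in a prediction probability. We let the target deviate from a fixed labeling on $d$ out of about $d/\alpha$ equally likely points. Adding one deviation must raise a probability from $O(\alpha)$ to $1/2$, and this takes $\Omega(\log(1/\alpha)/\eps)$ copies of the point.

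Finite star number calls for a different algorithm, since the exponential mechanism over a cover already costs $\log(1/\alpha)$. Using a graph decomposition theorem of Atminas \cite{Atm}, we cut $H$ and $X$ into boundedly many pieces on which the hypotheses are totally ordered. On each piece we predict by a noisy comparison of the best hypothesis that labels the query $0$ with the best one that labels it $1$. Such comparisons are familiar from agnostic active learning \cite{DHM07}. The total order ensures that, for each value of the noise, all the answers on a piece are consistent with one nearly optimal hypothesis.

\section{Preliminaries}

\paragraph{Notation:}
We write $L_D$ and $L_S$ for the population and empirical errors. For a randomized predictor they include an average over its coins. Two tuples are \emph{neighbors} if they differ in at most one position. For a tuple $U$, $P_U$ is its empirical distribution. For $E\subseteq X$, we write $P_D(E)$ and $P_S(E)$ for the mass of $E$ under the $X$-marginals of $D$ and $S$. For $U=(u_1,\dots,u_t)\in X^t$, let $H|_U=\{(h(u_1),\dots,h(u_t)):h\in H\}$. We fix a rule assigning to every labeled tuple $B$, realizable or not, an ERM $h_B\in H$. The letters $C,C_0,C_1,\dots$ denote universal constants. We make the usual measurability assumptions.

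\subsection{Technical preliminaries}

\paragraph{VC bounds:}
We use the Sauer--Shelah lemma and the additive and relative uniform convergence bounds \cite[Chapters 3--5]{AB99}.

\begin{lemma}\label{lem:vc}
Let $\F$ be a family of sets of VC dimension at most $k$, where $k\ge1$. Let $U\sim P^t$ and $a,b\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $t\ge k$, then $\F$ induces at most $(et/k)^k$ subsets of any $t$ points.
\item[(ii)] If $t\ge C(k+\ln(1/b))/a^2$, then with probability at least $1-b$, $|P(E)-P_U(E)|\le a$ for all $E\in\F$.
\item[(iii)] If $t\ge C(k\ln(1/a)+\ln(1/b))/a$, then with probability at least $1-b$, $P(E)\le2P_U(E)+a$ for all $E\in\F$.
\end{enumerate}
\end{lemma}

\paragraph{The exponential mechanism:}
We need two standard properties of the mechanism of \cite{MT07}.

\begin{lemma}\label{lem:exp}
Draw $v$ from a finite set $V$ with probability proportional to $e^{-q(v)}$. Then $\E q(v)\le\min q+\ln|V|$. Changing every value of $q$ by at most $\eta$ changes every probability by a factor of at most $e^{2\eta}$.
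\end{lemma}
\begin{proof}
Let $Z=\sum_ve^{-q(v)}\ge e^{-\min q}$. The entropy of $v$ equals $\E q(v)+\ln Z$ and is at most $\ln|V|$. For the second claim, each weight and $Z$ change by a factor of at most $e^\eta$.
\end{proof}

\paragraph{Sampling with replacement:}
The next lemma is a form of privacy amplification by sampling (cf.\ \cite{BNSV15}).

\begin{lemma}\label{lem:amp}
Suppose $\phi\colon\Omega^t\to[0,1]$ satisfies $\phi(U)\le K\phi(U')$ for all neighbors $U,U'$. Then for all neighbors $R,R'\in\Omega^n$,
\[
\E_{U\sim P_R^t}\phi(U)\le e^{Kt/n}\E_{U\sim P_{R'}^t}\phi(U).
\]
\end{lemma}
\begin{proof}
Switch the coordinates of $U$ from $P_R$ to $P_{R'}$ one at a time. Averaging $\phi$ over all coordinates except the current one gives a function $\chi$ with $\chi(z)\le K\chi(z')$ for all $z,z'\in\Omega$. If $z$ is the entry of $R$ that is replaced in $R'$, then $\E_{P_R}\chi-\E_{P_{R'}}\chi\le\chi(z)/n\le(K/n)\E_{P_{R'}}\chi$. So each switch costs a factor of at most $1+K/n$.
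\end{proof}

\paragraph{Joint errors of two ERMs:}
The following lemma is due to \cite{AHLZ24}. For completeness we include a version of their proof.

\begin{lemma}\label{lem:two}
Let $P$ be a distribution on $X$ and let $g\in H$. Let $B,B'$ be independent samples from $P^m$ labeled by $g$. Then $\E P(h_B\ne g,\ h_{B'}\ne g)\le C_1d/m$.
\end{lemma}
\begin{proof}
Draw $j\ge0$ independent points from any distribution $Q$. The expected supremum of $Q(h\ne g)$, over the $h\in H$ that agree with $g$ on these points, is at most $C_0(d/(j+1))^{2/3}$. This follows from Lemma~\ref{lem:vc}(iii) with $a=b=(2Cd/j)^{2/3}$ and $\ln(1/a)\le a^{-1/2}$. (If $j=0$ or $a>1/2$, the bound is trivial for large $C_0$.)

Let $\pi(x)=\Pr_B[h_B(x)\ne g(x)]$. For $\theta\in(0,1)$ let $\mu_\theta=P(\pi>\theta)$. Suppose $\mu_\theta>0$, and let $Q$ be $P$ conditioned on $\{\pi>\theta\}$. The number $J$ of points of $B$ in this set is binomial, so $\E[1/(J+1)]\le1/(m\mu_\theta)$. Given $J$, these points are independent draws from $Q$. By Jensen's inequality,
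\[
\theta\le\E_{x\sim Q}\pi(x)=\E_BQ(h_B\ne g)\le C_0\left(\frac{d}{m\mu_\theta}\right)^{2/3}.
\]
Hence $\mu_\theta\le(C_0/\theta)^{3/2}d/m$. By independence, the quantity in the lemma equals $\E_P\pi^2=\int_0^12\theta\mu_\theta\,\mathrm d\theta\le4C_0^{3/2}d/m$.
\end{proof}

\section{Private Prediction for Arbitrary VC Classes}

In this section we prove the general upper bound.

\begin{restated}
For $\alpha,\beta\in(0,1/2]$ and $\eps\in(0,1]$, there is an $(\alpha,\beta)$-agnostic PAC learner for $H$ with $\eps$-private prediction that uses
\[
O\left(\frac{d\log(1/\alpha)}{\eps\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right)
\]
examples. In the realizable setting the second term can be replaced by $\log(1/\beta)/\alpha$.
\end{restated}

\subsection{The algorithm and an outline of its analysis}

The analysis uses the family
\[
\F=\big\{\{h\ne g\}\cap\{h'\ne g\}:g,h,h'\in H\big\}.
\]
It contains every set $\{h\ne g\}$. Its growth function is at most the cube of that of $H$, so its VC dimension is $O(d)$.

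Given an accuracy parameter $a\in(0,1/2]$, set
\[
m=\lceil d/a\rceil,\qquad r=\lceil3\ln(1/a)\rceil+3\ge6,\qquad t=\lceil C_2d\ln(1/a)/a\rceil .
\]
We take $C_2$ large enough that the following three conditions hold.
\begin{itemize}
\item $t\ge rm$. This gives the vote constant privacy.
\item $d\ln(et/d)\le at$. This makes the relabeling accurate.
\item Lemma~\ref{lem:vc}(iii) applies to $\F$ with sample size $t$ and $b=a$. This transfers bounds from the subsample to $S$.
\end{itemize}

On input $S$ and $x$, the algorithm $\A$ proceeds as follows.
\begin{enumerate}
\item Draw $U=(u_1,\dots,u_t)$ uniformly, with replacement, from the unlabeled points of $S$.
\item Draw $v\in H|_U$ with probability proportional to $e^{-q_{S,U}(v)}$, where
\begin{equation}\label{eq:score}
q_{S,U}(v)=\min_{f\in H}\Big\{\frac{\eps n}{4}L_S(f)+\sum_{i=1}^t\one[f(u_i)\ne v_i]\Big\}.
\end{equation}
Let $R=((u_i,v_i))_{i=1}^t$.
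\item Draw independent samples $B_1,\dots,B_r\sim P_R^m$, and let $h_j=h_{B_j}$.
\item Let $N_y=|\{j:h_j(x)=y\}|$. Output $y$ with probability $e^{N_y}/(e^{N_0}+e^{N_1})$.
\end{enumerate}

The minimum in \eqref{eq:score} is over finitely many values. Let $f$ denote a fixed choice of minimizer for the selected $v$. This hypothesis appears only in the analysis: we show that it is an approximate ERM and that $\A^S$ is nearly as good. Set $K_1=\exp(e^2)$ and $K=4e^2K_1$.

\begin{lemma}\label{lem:priv}
If $n\ge2Kt/\eps$, then $\A$ gives $\eps$-private prediction.
\end{lemma}

\begin{lemma}\label{lem:acc}
Suppose that $n\ge2Kt/\eps$ and that $S$ satisfies
\begin{equation}\label{eq:good}
P_D(E)\le2P_S(E)+a\qquad\text{for all }E\in\F .
\end{equation}
Then, with expectations taken over the coins of $\A$,
\[
\E L_S(f)\le\min_{h\in H}L_S(h)+a\qquad\text{and}\qquad L_D(\A^S)\le\E L_D(f)+C_3a .
\]
\end{lemma}

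We first derive the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $a=\alpha/(C_3+3)$. In either setting, the stated sample size with a large enough constant satisfies $n\ge2Kt/\eps$, so $\A$ is private. By Lemma~\ref{lem:vc}(iii), it also ensures \eqref{eq:good} with probability at least $1-\beta/2$.

In the agnostic setting, Lemma~\ref{lem:vc}(ii) gives $|L_D(h)-L_S(h)|\le a$ for all $h\in H$ with probability at least $1-\beta/2$. In the realizable setting, $\min_hL_S(h)=0$, and Lemma~\ref{lem:vc}(iii) gives $L_D(h)\le2L_S(h)+a$ for all $h\in H$ with the same probability. In both cases the first inequality of Lemma~\ref{lem:acc} yields $\E L_D(f)\le\inf_hL_D(h)+3a$. The second then bounds the excess error by $(C_3+3)a=\alpha$.
\end{proof}

\subsection{Detailed proof}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
Fix $x$ and $y$. For any $R\in(X\times Y)^t$, let $\psi(R)$ be the probability that Steps 3 and 4 output $y$. Changing one of the $rm$ examples in $B_1,\dots,B_r$ affects only one $h_j$. By Lemma~\ref{lem:exp}, it changes the probability in Step 4 by a factor of at most $e^2$. Since $rm\le t$, Lemma~\ref{lem:amp} gives
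\begin{equation}\label{eq:psi}
\psi(R)\le K_1\psi(R')\qquad\text{for all neighbors }R,R'.
\end{equation}

For any $S$ and any $U\in X^t$, not necessarily drawn from $S$, let $\Phi(S,U)$ be the probability that Steps 2--4 output $y$. Replacing $S$ by a neighbor $S'$ leaves $H|_U$ unchanged and moves each score by at most $\eps/4$. Therefore
\begin{equation}\label{eq:inS}
\Phi(S,U)\le e^{\eps/2}\Phi(S',U).
\end{equation}

Next let $U,U'$ differ only in position $i$. Deleting coordinate $i$ maps $H|_U$ and $H|_{U'}$ onto the same set $W$, and every $w\in W$ has one or two preimages in each. Define $q_0(w)$ by \eqref{eq:score} with the $i$th summand omitted. The score of any preimage of $w$ lies in $[q_0(w),q_0(w)+1]$. So, for both $U$ and $U'$, the total weight of the preimages of $w$ lies between $e^{-1}e^{-q_0(w)}$ and $2e^{-q_0(w)}$. After normalization, the probability that Step 2 selects a preimage of $w$ differs between $U$ and $U'$ by a factor of at most $(2e)^2$.

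If $v\in H|_U$ and $v'\in H|_{U'}$ are preimages of the same $w$, the two relabeled samples are neighbors, so \eqref{eq:psi} applies to them. Summing over $w$ gives
\begin{equation}\label{eq:inU}
\Phi(S,U)\le4e^2K_1\Phi(S,U')=K\Phi(S,U').
\end{equation}

Finally, let $S,S'$ be neighbors. We use \eqref{eq:inS}, and then apply Lemma~\ref{lem:amp} to $\Phi(S',\cdot)$, as \eqref{eq:inU} permits:
\[
\Pr[\A^S(x)=y]=\E_{U\sim P_S^t}\Phi(S,U)\le e^{\eps/2}\E_{U\sim P_S^t}\Phi(S',U)\le e^{\eps/2+Kt/n}\Pr[\A^{S'}(x)=y].
\]
The exponent is at most $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $g\in H$, chosen as a function of $(U,v)$, satisfy $g(u_i)=v_i$ for all $i$. Write $L^*=\min_hL_S(h)$. For every $U$ the smallest score is $\eps nL^*/4$, attained by the labels of an ERM for $S$. Moreover, $\ln\big|H|_U\big|\le d\ln(et/d)\le at$. By Lemma~\ref{lem:exp},
\[
\E\Big[\frac{\eps n}{4}\big(L_S(f)-L^*\big)+t\,P_U(f\ne g)\Big]\le at .
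\]
Both terms are nonnegative and $\eps n/4\ge t$. This proves the first claim, and it also gives $\E P_U(f\ne g)\le a$.

With probability at least $1-a$ over $U$, we have $P_S(E)\le2P_U(E)+a$ for all $E\in\F$. On this event, \eqref{eq:good} gives $P_D(E)\le4P_U(E)+3a$ for all $E\in\F$. Consequently every random set $E\in\F$, however it depends on the coins of $\A$, satisfies
\begin{equation}\label{eq:transfer}
\E P_D(E)\le4\E P_U(E)+4a .
\end{equation}
In particular, $\E P_D(f\ne g)\le8a$.

Let $E_j=\{h_j\ne g\}$. Given $(U,v)$, the $B_j$ are independent samples from $P_U^m$ labeled by the fixed hypothesis $g$. For $j\ne k$, Lemma~\ref{lem:two} gives $\E P_U(E_j\cap E_k)\le C_1a$. Since $E_j\cap E_k\in\F$, \eqref{eq:transfer} yields
\begin{equation}\label{eq:pairs}
\E P_D(E_j\cap E_k)\le4(C_1+1)a .
\end{equation}

Now condition on Steps 1--3, and let $M$ be the number of $j$ with $x\in E_j$. If $M\le r/3$, Step 4 disagrees with $g(x)$ with probability at most $e^{2M-r}\le e^{-r/3}\le a$. If $M>r/3\ge2$, then $M(M-1)\ge M^2/2\ge r^2/18$. In both cases the probability of disagreement is at most
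\[
a+\frac{18M(M-1)}{r^2}=a+\frac{18}{r^2}\sum_{j\ne k}\one[x\in E_j\cap E_k].
\]
Steps 1--3 do not depend on $x$. Averaging over them and over $x$, and using \eqref{eq:pairs}, we get $\Pr[\A^S(x)\ne g(x)]\le a+72(C_1+1)a$. Hence
\[
L_D(\A^S)\le\E L_D(f)+\E P_D(f\ne g)+\Pr[\A^S(x)\ne g(x)]\le\E L_D(f)+C_3a,
\]
with $C_3=72C_1+81$.
\end{proof}

\section{Private Prediction for Classes of Finite Star Number}

Call $H$ \emph{$\kappa$-decomposable} if $H$ and $X$ can each be partitioned into at most $\kappa$ nonempty parts, $(H_i)_i$ and $(X_j)_j$, so that for all $i,j$ the restrictions of $H_i$ to $X_j$ form a chain in the pointwise order. Thresholds are $1$-decomposable. The upper bound in the first case of Theorem~\ref{thm:dich} follows from the next two lemmas.

\begin{lemma}\label{lem:chain-alg}
If $H$ is $\kappa$-decomposable, then for $\alpha,\beta\in(0,1/2]$ and $\eps\in(0,1]$,
\[
n_H(\alpha,\beta,\eps)=O\left(\frac{\kappa}{\eps\alpha}+\frac{\kappa+\log(1/\beta)}{\alpha^2}\right).
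\]
\end{lemma}

\begin{lemma}\label{lem:decomp}
For every $s$ there is $\kappa(s)$ such that every class of star number at most $s$ is $\kappa(s)$-decomposable.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:chain-alg}}

Let $\ell_j(h)$ be the number of mistakes of $h$ on the examples of $S$ whose point lies in $X_j$. On a query $x\in X_j$, the algorithm takes two steps.
\begin{enumerate}
\item Draw $i$ with probability proportional to $\exp\big(-\frac{\eps n}{4}\min_{h\in H_i}L_S(h)\big)$.
\item For $y\in Y$ let $M_y(x)=\min\{\ell_j(h):h\in H_i,\ h(x)=y\}$, where $\min\emptyset=\infty$. Draw $Z$ from the Laplace distribution of scale $4/\eps$. Output $p_{i,Z}(x)$, where
\[
p_{i,z}(x)=\one[M_0(x)-M_1(x)>z].
\]
\end{enumerate}
At most one of $M_0(x),M_1(x)$ is infinite, so the output is well defined.

\paragraph{Privacy:}
Step 1 is $\eps/2$-differentially private by Lemma~\ref{lem:exp}. Fix $i$ and $x$. If all of $H_i$ agrees at $x$, the output does not depend on $S$. Otherwise, replacing one example changes $M_0(x)-M_1(x)$ by at most $2$. A shift by $2$ changes the density of $Z$ by a factor of at most $e^{\eps/2}$. The two steps together give $\eps$-private prediction.

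\paragraph{Empirical error:}
Fix $i,j,z$, and let $\ell_j^*=\min_{h\in H_i}\ell_j(h)$. Then $\min\{M_0(x),M_1(x)\}=\ell_j^*$ for every $x\in X_j$. There are two cases.
\begin{itemize}
\item If $z\ge0$, then $p_{i,z}(x)=1$ exactly when $M_0(x)>\ell_j^*+z$. So on $X_j$, $p_{i,z}$ is the pointwise minimum of $V=\{h\in H_i:\ell_j(h)\le\ell_j^*+z\}$.
\item If $z<0$, then $p_{i,z}(x)=0$ exactly when $M_1(x)\ge\ell_j^*+|z|$. So on $X_j$, $p_{i,z}$ is the pointwise maximum of $V=\{h\in H_i:\ell_j(h)<\ell_j^*+|z|\}$.
\end{itemize}
In either case $V$ is nonempty. Its restrictions to a finite set $F\subseteq X_j$ form a finite chain, which contains its own minimum and maximum. Thus $p_{i,z}$ agrees on $F$ with a member of $V$.

Taking $F$ to be the sample points in $X_j$ gives $\ell_j(p_{i,z})\le\ell_j^*+|z|$. Summing over $j$,
\[
nL_S(p_{i,z})\le n\min_{h\in H_i}L_S(h)+\kappa|z| .
\]
By Lemma~\ref{lem:exp} and $\E|Z|=4/\eps$,
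\begin{equation}\label{eq:chain}
\E L_S(p_{i,Z})\le\min_{h\in H}L_S(h)+\frac{4\ln\kappa+4\kappa}{\eps n}.
\end{equation}

\paragraph{Generalization:}
Let $G_i$ consist of the functions that, for every $j$ and every finite $F\subseteq X_j$, agree on $F$ with some member of $H_i$. The class $G=\bigcup_iG_i$ does not depend on $S$, and it contains $H$ and every $p_{i,z}$.

Consider $3\kappa$ points, of which $n_j$ lie in $X_j$. A chain has at most $n_j+1$ restrictions to $n_j$ points. By the AM--GM inequality, $G$ induces at most $\kappa\prod_j(n_j+1)\le\kappa4^\kappa<2^{3\kappa}$ labelings of these points. So $G$ has VC dimension less than $3\kappa$.

With the stated sample size, the last term of \eqref{eq:chain} is at most $\alpha/3$. By Lemma~\ref{lem:vc}(ii), we also have $|L_D-L_S|\le\alpha/3$ on all of $G$ with probability at least $1-\beta$. The population error of the algorithm is $\E L_D(p_{i,Z})$, so its excess error is at most $\alpha$. \qed

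\subsection{Proof of Lemma~\ref{lem:decomp}}

In a bipartite graph, an \emph{induced matching} of size $k$ consists of vertices $a_1,\dots,a_k$ on one side and $b_1,\dots,b_k$ on the other, with $a_i$ adjacent to $b_j$ exactly when $i=j$. In an \emph{induced co-matching} they are adjacent exactly when $i\ne j$. We use the following result.

\begin{theorem}[{Atminas \cite[Theorem 2.1]{Atm}}]\label{thm:atm}
For every $k$ there is an integer $\kappa$ with the following property. If a finite bipartite graph has no induced matching and no induced co-matching of size $k$, then each side can be partitioned into at most $\kappa$ parts so that no pair of parts from opposite sides contains an induced matching of size $2$.
\end{theorem}

Join $h\in H$ to $x\in X$ when $h(x)=1$. Suppose $h_0,\dots,h_{s+1}$ and $x_0,\dots,x_{s+1}$ form an induced matching or co-matching. Then, for $i,j\ge1$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. This is a star of size $s+1$, which is impossible. So Theorem~\ref{thm:atm} applies with $k=s+2$ to every finite induced subgraph.

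To pass to the whole graph, consider the compact space of colorings of $H\sqcup X$ with $\kappa$ colors. Each induced matching of size $2$, on vertices $h,h',x,x'$, imposes a closed condition: either $h,h'$ have different colors or $x,x'$ do. Any finitely many of these conditions can be met, so some coloring meets all of them. Two hypotheses of the same color are then comparable on each color class of $X$, since an incomparable pair would give an induced matching of size $2$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:dich}}

Write $[N]=\{1,\dots,N\}$. A \emph{$(k,N)$-star} for $H$ consists of points $x_1,\dots,x_N$ and labels $b_1,\dots,b_N$ such that, for every $A\subseteq[N]$ with $|A|\le k$, some $h_A\in H$ satisfies $\{i:h_A(x_i)\ne b_i\}=A$. The star number is infinite exactly when $(1,N)$-stars exist for all $N$.

\begin{lemma}\label{lem:star-lb}
Let $k\ge1$, $\alpha\le1/64$, $\beta\le1/8$ and $\eps>0$. Suppose $H$ has a $(k,N)$-star with $N=\lfloor k/(16\alpha)\rfloor$. Then every realizable $(\alpha,\beta)$-PAC learner for $H$ with $(\eps,\delta)$-private prediction uses
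\[
n\ge\frac{k}{128\,\eps\alpha}\ln\frac{1/2+\rho}{16\alpha+\rho}
\]
examples, where $\rho=\delta/(e^\eps-1)$. For $\delta=0$ this is at least $k\ln(1/\alpha)/(768\,\eps\alpha)$.
\end{lemma}

\begin{proof}
Note that $N\ge k/(32\alpha)\ge2k$. Let $T$ consist of $n$ independent uniform draws from $\{x_1,\dots,x_N\}$. For $|A|\le k$, let $S_A$ be $T$ labeled by $h_A$, and let $p_A(j)=\Pr_\A[\A^{S_A}(x_j)\ne b_j]$. Call $(T,A)$ \emph{good} if the error of $\A^{S_A}$ is at most $\alpha$, that is, if
\begin{equation}\label{eq:goodpair}
\sum_{j\in A}(1-p_A(j))+\sum_{j\notin A}p_A(j)\le\alpha N .
\end{equation}

Independently of $T$, draw a uniform $k$-subset $A$ and a uniform $i\in A$, and put $B=A\setminus\{i\}$. We bound the probabilities of four events.
\begin{itemize}
\item \emph{One of $(T,A)$ and $(T,B)$ is not good.} This has probability at most $2\beta\le1/4$.
\item \emph{$(T,A)$ is good and $p_A(i)<1/2$.} Given a good pair $(T,A)$, the index $i$ is uniform in $A$. By \eqref{eq:goodpair}, the mean of $1-p_A(i)$ is at most $\alpha N/k\le1/16$. By Markov's inequality, the event has probability at most $1/8$.
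\item \emph{$(T,B)$ is good and $p_B(i)>16\alpha$.} Given a good pair $(T,B)$, the index $i$ is uniform in $[N]\setminus B$, which has at least $N/2$ elements. The mean of $p_B(i)$ is then at most $2\alpha$, so the event has probability at most $1/8$.
\item \emph{The point $x_i$ occurs more than $4n/N$ times in $T$.} This has probability at most $1/4$.
\end{itemize}
These bounds sum to $3/4$, so some outcome avoids all four events. For that outcome, $p_A(i)\ge1/2$ and $p_B(i)\le16\alpha$, while $S_A$ and $S_B$ differ in at most $4n/N$ positions.

The privacy inequality $p\le e^\eps p'+\delta$ is equivalent to $p+\rho\le e^\eps(p'+\rho)$. Applying it once for each of these positions gives
\[
1/2+\rho\le e^{4\eps n/N}(16\alpha+\rho),
\]
which implies the first claim. The second follows from $\ln(1/(32\alpha))\ge\frac16\ln(1/\alpha)$, valid for $\alpha\le1/64$.
\end{proof}

The next bound is essentially in \cite{DF18}. We give a direct argument that covers every class with $d\ge1$.

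\begin{lemma}\label{lem:basic}
For $\alpha,\beta\le1/8$, we have $n_H(\alpha,\beta,\eps)\ge1/(8\eps\alpha)$.
\end{lemma}
\begin{proof}
Pick a point $x$ at which $H$ takes both labels. Let $D_\pm$ be supported on $x$, with label $1$ having probability $1/2\pm2\alpha$. Excess error at most $\alpha$ requires $\Pr[\A^S(x)=1]\ge3/4$ under $D_+$, and $\Pr[\A^S(x)=1]\le1/4$ under $D_-$. Couple the two samples so that they differ in $4\alpha n$ positions on average. With probability at least $1/2-2\beta>0$, both requirements hold and the samples differ in at most $8\alpha n$ positions. Privacy then gives $3\le e^{8\eps\alpha n}$.
\end{proof}

We also use two classical non-private lower bounds, valid for $\alpha,\beta$ below a universal constant. Agnostic learning requires $\Omega((d+\log(1/\beta))/\alpha^2)$ examples, even for distributions supported on a shattered set \cite[Chapter 5]{AB99}. Realizable learning of a class with at least three functions requires $\Omega(\log(1/\beta)/\alpha)$ examples \cite{BEHW89}. Both apply to randomized predictors. Indeed, in these instances $H$ contains a Bayes classifier, so predicting the more likely value of $\A^S(x)$ at most doubles the excess error.

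\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:star-lb} and the non-private bounds, it suffices to exhibit $(k,N)$-stars for all $N$, with $k=\Omega(d)$. We take all $b_i=0$.

For subsets of $\mathbb N$ of size at most $d$, take $x_i=i$ and $k=d$. The same points work for unions of at most $k$ intervals, where $d=2k$.

For halfspaces in $\R^p$ we have $d=p+1$. Take $k=\lfloor p/2\rfloor$ and $x_i=(i,i^2,\dots,i^p)$. For $1\le|A|\le k$, the condition $\prod_{j\in A}(i-j)^2\le1/2$ is an affine inequality in $x_i$ that holds exactly for $i\in A$. For $A=\emptyset$, take a halfspace that misses all $N$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The term $\log(1/\beta)/\alpha^2$ is necessary even without privacy. If the star number is finite, Lemmas~\ref{lem:chain-alg} and~\ref{lem:decomp} give the upper bound, and Lemma~\ref{lem:basic} shows that the privacy term is necessary. If it is infinite, Theorem~\ref{thm:upper} gives the upper bound, and Lemma~\ref{lem:star-lb} with $k=1$ shows that the privacy term is necessary.
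\end{proof}

\section{Conclusions and open problems}

We have determined the worst-case sample complexity of $\eps$-private prediction up to universal constants, in both the agnostic and the realizable settings. Every VC class has one of two agnostic rates, and the star number decides which.

Three questions remain. First, the bound on $\kappa(s)$ obtained from \cite{Atm} is doubly exponential, and we do not know whether a polynomial dependence on the star number is possible. Second, our logarithmic lower bound fades as $\delta$ approaches $\eps$. It therefore does not decide whether the factor $\log(1/\alpha)$ is necessary in the agnostic uniform stability bound of \cite{DF20}. Third, our general algorithm samples from as many as $(1/\alpha)^{O(d)}$ labelings. It does not answer the question, raised in \cite{DF20}, of achieving such bounds at a computational cost comparable to that of ERM.

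\end{document}
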